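# Scheduling at Half the Cost of Detection: The Optimal Signature Length for One-Shot M2M Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $K$ of $N$ devices are active. Each sends a signature once and must then choose one of $S$ resource blocks, using only its own identity and the superposed signal. No two devices may choose the same block. We show that on the Gaussian multiple-access channel, for $(1+\eta)K\le S=o(\min\{N,K^2\})$ with fixed $\eta>0$, the shortest possible signature length is
$$(1+o(1))\,\frac{K\ln(\min\{N,K^2\}/S)}{\ln K}.$$
For $S=O(K)$ this is half the length needed to detect the devices or to give them distinct random preambles, whichever is cheaper. For $N\ge K^2$ it is then one channel use per active device. The optimum is attained by sharing one signature within each cluster and decoding only the cluster counts. The converse covers all signatures and decoders, with unlimited feedback. It also determines the size of a linear sketch from which a perfect hash function can be computed.

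## I. Introduction

In the *machine-to-machine* (M2M) access scheme of Chang, Jung, Zhou and Stańczak [1], all devices of a cluster send the same signature. The *base station* (BS) learns only how many devices are active in each cluster, and grants resource blocks accordingly. In a second stage, each device recovers the active members of its cluster, computes its rank among them, and uses the block of that rank.

The identities and ranks serve only to put the devices on different blocks. This raises two questions. How short can the signatures be if nothing more is required? Can any signature design do better than reporting cluster counts?

We show that, given a small proportion of spare blocks, the counting stage alone suffices. With the right number of clusters it is asymptotically optimal among all schemes based on the signal received at the BS.

### A. Main Contribution

Put
$$N_0=\min\{N,K^2\},\qquad b=\tfrac12\ln\frac{N_0}{S},\qquad F=S-K+1,$$
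and assume $2\le K\le S\le N_0$. Fix the signal-to-noise ratio and an error probability $\delta\in(0,1)$. Let $M^*$ be the least signature length with which all active devices choose distinct blocks with probability at least $1-\delta$. Section IV gives the full model.

**Theorem 1.** *Let $K\to\infty$ and $b\to\infty$. If $\ln(S/F)=o(b)$, in particular if $S\ge(1+\eta)K$ for a fixed $\eta>0$, then*
$$M^*=(1+o(1))\,\frac{K\ln(N_0/S)}{\ln K},\tag{1}$$
*and binary signatures attain this length. Without the condition on $F$, the length $M^*$ lies between the right side of (1) and twice that value.*

The same law holds for linear sketches. Let the signatures lie in a finite abelian group $G$, and let their sum be observed exactly. Let $B^*$ be the least value of $\ln|G|$ that allows success probability $1-\delta$.

**Theorem 2.** *For all $K\le S\le N_0$,*
$$Kb-O\big(K\ln(2+b)\big)\;\le\;B^*\;\le\;Kb+\tfrac K2\ln(S/F)+O(K).$$

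For example, an optimal linear sketch that yields a perfect hash function into $2K$ cells has $(\frac12+o(1))K\log_2K$ bits whenever $N\ge K^2$.

With shared randomness, both upper bounds hold for every fixed active set. In that setting the saving disappears if blocks must be taken in order of rank: Proposition 1 shows that ranking costs as much as detection as $\delta\to0$.

### B. Organization of the Paper

Section II reviews earlier work. Sections III–V give the scheme, the model and the algorithms. Section VI contains the proofs, Section VII compares the resulting lengths, and Section VIII concludes.

### C. Notational Remarks

We write $[N]=\{1,\dots,N\}$. Entropy $H$, mutual information $I$ and relative entropy $D$ are in nats, and $h_2$ is the binary entropy function. Norms are Euclidean. Implied constants depend only on $\delta$ and the signal-to-noise ratio.

## II. Background

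### A. Detection and Preamble Pools

Chen, Chen and Guo [2] determined the cost of identifying the active devices on the Gaussian channel. For $N=K^a$ with $a>1$, it is $(2+o(1))K\ln(N/K)/\ln K$.

Devices can instead draw signatures from a common pool [4], [5]. A pool of order $K^2$ is needed to avoid repetitions. The better of these two methods has length $(2+o(1))K\ln(N_0/K)/\ln K$, and we know of no shorter one in earlier work. For $(1+\eta)K\le S=O(K)$, Theorem 1 halves this length and excludes further first-order gains.

### B. Perfect Hashing

A collision-free assignment is a perfect hash function for the active set [9]. Kang and Yu [3] showed that a BS which already knows this set can announce an assignment with about $K$ nats on average. Our problem concerns the uplink phase, which they take as given.

Demaine, Meyer auf der Heide, Pagh and Pătraşcu [10] determined the space needed for *dynamic* perfect hashing, in which keys are processed one at a time. Their construction also reserves spare hash values for exceptional keys. For $S=2K$ and $N=K^2$ the space is $\Theta(K\log\log K)$. Theorem 2 and Corollary 1 show that linear or mergeable summaries need order $K\log K$.

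### C. Related Works

The idea of separating users without identifying them goes back at least to Hajek [6]. The closest work is by Wu, Wei, Wang, Vaidyanathan and Yuan [7], [8]. They study it on the Boolean OR channel with $S=K$, compute the information content of a partition, and analyze random codes, chiefly for $K=2$. That information content is $O(K)$, so it cannot give the converses proved here.

Several of our tools have precedents. Lemma 3(b) is related to the square-root bounds for set disjointness under independent or weakly dependent inputs [11], [12]. Conditioning on extra samples to reduce correlation is the idea of correlation rounding [13]. Lemma 2 is a coin-weighing argument in the style of [14], and Proposition 1 uses the standard greater-than reduction [16].

## III. Proposed Scheme Description

The scheme takes shared signatures and count decoding from [1]. It needs neither cluster heads nor full-duplex devices.

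- **Phase 1: Clustering.** The devices are divided in advance into roughly $K\sqrt{N_0/F}$ clusters.
- **Phase 2: Signal acquisition.** Each active device sends the signature of its cluster.
- **Phase 3: Decoding at the BS.** The BS recovers and broadcasts the cluster counts.
- **Phase 4: Resource access.** A cluster with one active device gets one block. The spare blocks are divided among the clusters with several active devices, whose members choose blocks without further coordination.

For $N\ge K^2$ and $S=2K$, about $\sqrt K$ pairs of devices send identical signatures. Each pair receives about $\sqrt K$ blocks and collides with probability about $1/\sqrt K$. Hence order $K^{3/2}$ signatures suffice, instead of $K^2$.

## IV. System Model

### A. Transmitter Side

The active set $\mathcal A$ is a uniformly random $K$-subset of $[N]$. Device $x$ has a signature $a_x\in\mathbb R^M$ with $\|a_x\|^2\le PM$.

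### B. Receiver Side

With channel inversion as in [1], the BS receives
$$y=\sum_{x\in\mathcal A}a_x+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_M).$$
In the group model, $a_x\in G$ and $\epsilon=0$.

### C. Problem Formulation

Device $x$ uses block $f(x,y)\in[S]$, where $f$ is any measurable function. The scheme succeeds if $f(\cdot,y)$ is injective on $\mathcal A$.

Since every device is given all of $y$, the model allows any feedback from the BS. It does not include private observations over device-to-device fading links, which the second stage of [1] uses.

Randomized schemes do no better, because their coins can be fixed by averaging. Conversely, a shared random relabeling of the devices makes the success probability the same for every active set.

## V. Algorithm Design

### A. Signature Model

Let $C=4/\delta$ and
$$L=\min\Big\{N,\ \big\lceil CK\sqrt{N_0/F}\,\big\rceil\Big\}.\tag{2}$$
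Split $[N]$ into $L$ clusters of size at most $d=\lceil N/L\rceil$, and number the devices consecutively within each cluster. Draw one signature per cluster, independently and uniformly from $\{\pm\sqrt P\}^M$, or from $G$ in the group model.

### B. Count Recovery at the BS

A *count vector* is a vector $c\in\mathbb Z_{\ge0}^L$ with sum $K$. The BS outputs the count vector whose noiseless signal is nearest to $y$. In the group model it outputs one whose signal equals $y$.

### C. Block Selection at the Devices

Let $Z=\sum_l\binom{c_l}2$. A cluster with count one receives one block. A cluster with larger count receives
$$q=1+\lfloor (S-K)/Z\rfloor\ \ge\ F/Z$$
blocks, and its device number $p$ uses the one with index $p\bmod q$. At most $K$ clusters are occupied and at most $Z$ have count above one. Thus at most $K+Z(q-1)\le S$ blocks are assigned.

## VI. Theoretical Performance Analysis

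### A. Achievability

**Lemma 1.** *If the true counts are used, a collision occurs with probability at most $\delta/2$.*

*Proof.* If $L=N$, all clusters are singletons. Otherwise $N>L\ge4K\ge8$.

List the active devices in random order. Given at most three of them, another one falls in the cluster of a specified one of these with probability at most $(d-1)/(N-3)\le2/L$. Since $Z$ counts the active pairs that share a cluster,
$$\mathbb EZ\le\mu,\qquad \mathbb EZ^2\le\mu+\mu^2,\qquad\text{where }\mu=K^2/L .$$

Suppose $N\le K^2$. A collision requires $q\le d-1<N/L$, and hence $Z>FL/N$. By Markov's inequality this has probability at most $K^2N/(FL^2)\le C^{-2}\le\delta/2$.

Suppose $N>K^2$, so that $\mu\le\sqrt F/C$. Given the counts, the active members of each cluster form a uniform subset of it. Two distinct uniform members have the same residue modulo $q$ with probability at most $1/q\le Z/F$. The collision probability is therefore at most $\mathbb EZ^2/F\le2/C=\delta/2$. ∎

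**Lemma 2.** *Let $g=\ln(L/K)+2$. The counts can be recovered with error probability at most $\delta/2$ in each of the following settings:*

*(a) a group with $\ln|G|=Kg+O(1)$;*

*(b) the Gaussian channel with $M=\lceil 2Kg/(\ln K-4\ln\ln K)\rceil$, for large $K$.*

*Proof.* As $L\ge K$, there are $\binom{L+K-1}{K}\le e^{Kg}$ count vectors.

(a) Take $G=\mathbb Z_p$ for the least prime $p\ge2e^{Kg}/\delta$. Since $p>K$, distinct count vectors differ modulo $p$. Their signals agree with probability $1/p$, and a union bound applies.

(b) Consider a competitor that differs from the true vector by $z$, where $z$ has $j\ge1$ nonzero entries. The Gaussian tail bound shows that it is at least as close to $y$ as the true vector with probability at most
$$\big(\mathbb Ee^{-\gamma\xi^2}\big)^M,\qquad \gamma=\frac{P}{8\sigma^2},\qquad \xi=\sum_l\pm z_l,$$
where the signs are independent and uniform. By the Erdős–Littlewood–Offord inequality [15], $\xi$ takes any given value with probability at most $2^{-j}\binom j{\lfloor j/2\rfloor}\le\min\{\frac12,j^{-1/2}\}$. Hence
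$$\mathbb Ee^{-\gamma\xi^2}\le\min\{\kappa,\ \theta/\sqrt j\},\qquad \kappa=\frac{1+e^{-\gamma}}2<1,\qquad \theta=\sum_{v\in\mathbb Z}e^{-\gamma v^2}.$$

Put $j_0=K/\ln^3K$. The competitors with $j\ge j_0$ contribute at most
$$e^{Kg}(\theta^2/j_0)^{M/2}\le(\theta^2/\ln K)^{M/2}\to0 .$$
Since $L=O(K^2)$, the number of competitors with $j<j_0$ is at most $\sum_{j<j_0}(L(K+1))^j=e^{O(K/\ln^2K)}$. Each contributes at most $\kappa^M$, and $M\ge K/\ln K$, so their total also tends to zero. ∎

### B. The Cost of Separating Two Groups

The converse rests on the following idea. If the signals of two groups reveal little about their members, then the two posterior distributions overlap. A common rule $f$ must sometimes send devices in the overlap to the same block. The argument has to tolerate dependence between the groups, since we will condition on success and on all devices being distinct.

For a random variable $X\in[N]$ and side information $T$, define the random unit vector
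$$\varphi(X|T)=\big(\sqrt{\mathbb P(X=x\mid T)}\big)_{x\in[N]} .$$

**Lemma 3.**

*(a) $\mathbb E\|\varphi(X|T,T')-\varphi(X|T)\|^2\le I(X;T'|T)$.*

*(b) If $f$ takes values in $[S]$ and $f(X,T)\ne f(X',T)$ almost surely, then*
$$\mathbb E\langle\varphi(X|T),\varphi(X'|T)\rangle\le\sqrt{S\,I(X;X'|T)} .$$

*(c) Let $\rho$ be the law of $X$ and let $\chi(x)=D(\mathbb P_{T|X=x}\|\mathbb P_T)$, so that $\sum_x\rho(x)\chi(x)=I(X;T)$. Then*
$$\mathbb E\,\varphi(X|T)_x\ge\sqrt{\rho(x)}\,e^{-\chi(x)/2}.$$

*Proof.* (a) Average the standard inequality $\sum_x(\sqrt{p_x}-\sqrt{p'_x})^2\le D(p\|p')$.

(b) Fix $T$. Let $\pi_s$ and $\pi'_s$ be the conditional probabilities that $X$ and $X'$ use block $s$, and put $\omega=\sum_s\pi_s\pi'_s$. The joint law of $(X,X')$ is supported on a set of measure $1-\omega$ under the product of its marginals. Its mutual information is therefore at least $-\ln(1-\omega)\ge\omega$. Two applications of Cauchy–Schwarz bound the inner product by $\sum_s\sqrt{\pi_s\pi'_s}\le\sqrt{S\omega}$. Average over $T$ and use Jensen's inequality.

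(c) For $\rho(x)>0$, the ratio $R=\mathbb P(X=x|T)/\rho(x)$ is the density of $\mathbb P_{T|X=x}$ with respect to $\mathbb P_T$. Thus $\mathbb E\sqrt R=\mathbb E[R^{-1/2}|X=x]\ge e^{-\chi(x)/2}$ by Jensen's inequality. ∎

For $U\in[N]^w$, write $\Delta(U|T)=w\ln N-H(U|T)$. This is the mean divergence of the conditional law of $U$ from the uniform law. Without side information we write $\Delta(U)$.

**Lemma 4.** *Let $w\le S$. Let $U=(X_1,\dots,X_w)$ and $V=(X'_1,\dots,X'_w)$ be random elements of $[N]^w$, and let $m,n$ be further random variables. Suppose that $f$ takes values in $[S]$ and that almost surely*
$$f(X_i,m,n)\ne f(X'_j,m,n)\quad\text{for all }i,j.$$
*Suppose also that, for some $\Lambda>0$,*
$$\Delta(U)+\Delta(V)+I(U,m;V,n)\le\Lambda,\qquad \lambda:=\ln\frac{w^2}{S\Lambda}\ge4 .\tag{3}$$
*Then*
$$I(U;m)+I(V;n)\ge w\,(\lambda-2\ln\lambda-4).$$

*Proof.* Put $r=\lfloor e^\lambda/(2\lambda^2)\rfloor\ge1$. Since $w\le S$,
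$$\Lambda/w\le e^{-\lambda},\qquad 2r\Lambda/w\le\lambda^{-2},\qquad r^{-1/2}\le2\lambda e^{-\lambda/2}.\tag{4}$$

Draw $i,j$ uniformly from $[w]$, independently of each other and of everything else. Set
$$X=X_i,\qquad X'=X'_j,\qquad \alpha=(m,i,X_{<i}).$$
Given $(V,n)$, draw $r$ samples $W=(\alpha_1,\dots,\alpha_r)$ from the conditional law of $\alpha$, independently of each other and of $(U,m,i,j)$. By this conditional independence,
$$I(U,m;V,n,W)=I(U,m;V,n),\qquad I(V,n;W)\le r\,I(U,m;V,n).\tag{5}$$
Finally set
$$\beta=(n,W,j,X'_{<j}),\qquad u=\varphi(X|\alpha),\qquad v=\varphi(X'|\beta).$$

*Step 1: the absence of collisions forces a small overlap.* The chain rule, (3) and (5) give
$$\begin{aligned}
I(X;\beta|\alpha)&\le\tfrac1w I(U;V,n,W|m)\le\Lambda/w,\\
I(X';\alpha|\beta)&\le\tfrac1w I(V;U,m|n,W)\le\Lambda/w,\\
I(X;X'|\alpha,\beta)&=\tfrac1{w^2}I(U;V|m,n,W)\le\Lambda/w^2 .
\end{aligned}\tag{6}$$
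Apply Lemma 3(b) with $T=(\alpha,\beta)$. By Lemma 3(a), replacing its two unit vectors with $u$ and $v$ costs at most $\sqrt{\Lambda/w}$ each. Hence
$$\mathbb E\langle u,v\rangle\le\sqrt{S\Lambda}/w+2\sqrt{\Lambda/w}\le3e^{-\lambda/2}.\tag{7}$$

*Step 2: conditioning on $W$ nearly decorrelates $u$ and $v$.* Let $\bar u=\mathbb E[u|V,n]$. Given $(V,n)$, the vector $u$ is independent of $(W,j)$. Therefore
$$\mathbb E\langle u,v\rangle=\mathbb E\langle\bar u,v\rangle,\qquad \mathbb E[u|W]=\mathbb E[\bar u|W].$$
Regard $u$ as a function of $\alpha$. The average $\frac1r\sum_ku(\alpha_k)$ is a function of $W$ and has mean squared distance at most $1/r$ from $\bar u$. Conditional expectation minimizes this distance, so $\mathbb E\|\bar u-\mathbb E[u|W]\|^2\le1/r$. It follows that
$$\mathbb E\big\langle\mathbb E[u|W],\mathbb E[v|W]\big\rangle=\mathbb E\big\langle\mathbb E[u|W],v\big\rangle\le\mathbb E\langle u,v\rangle+r^{-1/2}.$$

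Let $u^*=\varphi(X|\alpha,W)$. Since $W$ is part of $\beta$, Lemma 3(a) and (6) give $\mathbb E\|u^*-u\|\le\sqrt{\Lambda/w}$. Together with (4) and (7), this yields
$$\mathbb E\big\langle\mathbb E[u^*|W],\mathbb E[v|W]\big\rangle\le(4+2\lambda)e^{-\lambda/2}\le3\lambda e^{-\lambda/2}.\tag{8}$$

*Step 3: conditioning on $W$ reveals little.* Let $\rho_W$ and $\rho'_W$ be the laws of $X$ and $X'$ given $W$, and let $\tau$ be their expected total variation distance. Further conditioning can only increase $\Delta$. The chain rule, (3) and (5) therefore give
$$\Delta(X|W)\le\tfrac1w\Delta(U|V,n)\le\Lambda/w,\qquad \Delta(X'|W)\le\tfrac1w\Delta(V|W)\le r\Lambda/w .$$
Comparing both laws with the uniform law by Pinsker's inequality, we obtain
$$\tau\le\sqrt{2r\Lambda/w}\le1/\lambda.$$

Let $J=I(X;\alpha|W)+I(X';\beta|W)$. In the same way,
$$\begin{aligned}
I(X;\alpha|W)&\le\Delta(X|\alpha,W)\le\tfrac1w\Delta(U|m,V,n)\le\tfrac1w\big(I(U;m)+\Lambda\big),\\
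I(X';\beta|W)&\le\Delta(X'|\beta)=\tfrac1w\Delta(V|n,W)\le\tfrac1w\big(I(V;n)+r\Lambda\big).
\end{aligned}$$
Thus
$$J\le\tfrac1w\big(I(U;m)+I(V;n)\big)+\lambda^{-2}.\tag{9}$$

*Step 4: little information forces a large overlap.* Apply Lemma 3(c) to $(X,\alpha)$ and to $(X',\beta)$, conditionally on $W$. This gives nonnegative functions $\chi_W,\chi'_W$ with $\mathbb E\sum_x(\rho_W\chi_W+\rho'_W\chi'_W)(x)=J$. The left side of (8) is then at least
$$\mathbb E\sum_x\min\{\rho_W(x),\rho'_W(x)\}\,e^{-(\chi_W(x)+\chi'_W(x))/2}\ \ge\ (1-\tau)\exp\Big(-\frac{J}{2(1-\tau)}\Big).$$
The last step is Jensen's inequality for the weights $\min\{\rho_W,\rho'_W\}$, whose expected total mass is $1-\tau$.

Compare this with (8) and use $\tau\le1/\lambda\le1/4$ to get
$$J\ge(1-\tau)\big(\lambda-2\ln(4\lambda)\big)\ge\lambda-1-2\ln(4\lambda).$$
The lemma follows from (9), because $1+2\ln4+\frac1{16}<4$. ∎

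### C. Proof of Theorems 1 and 2

*Upper bounds.* By Lemmas 1 and 2, some choice of signatures has error probability at most $\delta$. From (2),
$$g\le b+\tfrac12\ln(S/F)+O(1).$$
This gives the upper bounds in Theorem 2 and in (1). If $S\ge2K$, the condition on $F$ holds automatically. If $S<2K$, then $L=O(N_0)$ gives $g\le2b+O(1)$, which proves the factor-two bound.

*Lower bounds.* We apply Lemma 4 at many cuts of the active set and add the results. We may assume that $b$ exceeds a large constant, since otherwise the lower bound in Theorem 2 is trivial. Then $N\ge2K$ and $K\ge e^{2b}$.

Fix any scheme with success probability at least $1-\delta$. Under a reference law $\Pi$, let $X_1,\dots,X_K$ be independent and uniform on $[N]$. Write $\epsilon=\epsilon_1+\epsilon_2$, with independent $\mathcal N(0,\frac{\sigma^2}2I_M)$ summands. Both summands are zero in the group model.

The $X_i$ are distinct with probability $\prod_{i<K}(1-i/N)\ge e^{-K^2/N}$. Conditioning on this event gives the law of the actual system. Let $Q$ be obtained by conditioning on success as well. Then
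$$D(Q\|\Pi)\le\frac{K^2}N+\ln\frac1{1-\delta}\le\Lambda:=\frac{c_\delta K^2}{N_0},\qquad c_\delta=1+\ln\frac1{1-\delta}.\tag{10}$$
From now on, all information quantities refer to $Q$.

Let $t=\lceil b\rceil$ and $w=\lfloor K/t\rfloor$. Divide $X_1,\dots,X_{tw}$ into consecutive groups $U_1,\dots,U_t$ of size $w$. For $0\le k\le t$ put
$$m_k=\epsilon_1+\sum_{i\le kw}a_{X_i},\qquad n_k=\epsilon_2+\sum_{kw<i\le K}a_{X_i},$$
so that $y=m_k+n_k$.

The two sides of cut $k$ are $\mathcal L=(\epsilon_1,X_{\le kw})$ and $\mathcal R=(\epsilon_2,X_{>kw})$. They are independent under $\Pi$, so
$$D(Q_{\mathcal L}\|\Pi_{\mathcal L})+D(Q_{\mathcal R}\|\Pi_{\mathcal R})+I(\mathcal L;\mathcal R)=D(Q\|\Pi)\le\Lambda.\tag{11}$$
By data processing, Lemma 4 applies to $(U_k,m_k)$ and $(U_{k+1},n_k)$ for $1\le k<t$, with
$$\lambda=2b-2\ln(K/w)-\ln c_\delta=2b-O(\ln b).$$
It gives
$$I(U_k;m_k)+I(U_{k+1};n_k)\ge w\big(2b-O(\ln b)\big).\tag{12}$$

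Let $h$ denote entropy in the group model and differential entropy in the Gaussian model. Given $U_k$, the variable $m_k$ is a translate of $m_{k-1}$. Using (11) at cut $k-1$,
$$I(U_k;m_k)=h(m_k)-h(m_{k-1})+I(m_{k-1};U_k)\le h(m_k)-h(m_{k-1})+\Lambda .$$
Likewise, cut $k+1$ gives $I(U_{k+1};n_k)\le h(n_k)-h(n_{k+1})+\Lambda$.

Let $\Gamma$ be the largest difference between any two of the entropies $h(m_k),h(n_k)$, $0\le k\le t$. Summing (12) over $k$ and telescoping gives
$$2\Gamma+2t\Lambda\ge(t-1)w\big(2b-O(\ln b)\big).$$
Here $(t-1)w\ge K-K/t-t$ and $t=O(\ln K)$. Also $t\Lambda\le c_\delta Kte^{-2b}=O(K)$, since $S\ge K$. We conclude that
$$\Gamma\ge Kb-O(K\ln b).\tag{13}$$
In the group model $\Gamma\le\ln|G|$, which proves Theorem 2.

For the Gaussian model, first consider the actual system, before conditioning on success. Each $m_k$ and $n_k$ has density at most $(\pi\sigma^2)^{-M/2}$. Its total variance is at most $M(KP+\sigma^2/2)$, because the cross terms in sampling without replacement are nonpositive. Conditioning on success multiplies each of these bounds by at most $1/(1-\delta)$. Every entropy in question therefore satisfies
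$$\frac M2\ln(\pi\sigma^2)-\ln\frac1{1-\delta}\ \le\ h\ \le\ \frac M2\ln\frac{2\pi e(KP+\sigma^2/2)}{1-\delta}.$$
In particular these entropies are finite, and $\Gamma\le\frac M2(\ln K+O(1))+O(1)$. With (13) this gives $M\ge(1-o(1))\,2Kb/\ln K$, which proves Theorem 1. ∎

Additivity was needed only for the telescoping. A single cut gives a bound for arbitrary summaries.

**Corollary 1.** *Let $K$ be even, and split the active set uniformly into two halves. Suppose that each half produces a summary with at most $e^B$ possible values, and that the devices choose blocks from the two summaries with success probability at least $1-\delta$. Then*
$$B\ge\tfrac12Kb-O\big(K\ln(2+b)\big).$$

*Proof.* For large $b$, define $Q$ and $\Lambda$ as in (10). Apply Lemma 4 to the two halves and their summaries, with $w=K/2$ and $\lambda=2b-O(1)$. Each of the two mutual informations is at most $B$. ∎

The output of the Boolean channel of [7] is determined by the ORs of the two halves. For $S=K$ and $N\ge K^2$, every nonadaptive partition code on that channel thus needs at least $(\frac14-o(1))K\log_2K$ channel uses.

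### D. The Cost of Ranking

If clusters are served in order, the access rule of [1] gives each device its rank in a fixed ordering of all devices. In our model this stronger requirement is expensive.

**Proposition 1.** *Let $\delta\le\frac12$ and $N\ge4K$. Suppose that a scheme with shared randomness gives every active device its rank with probability at least $1-\delta$, for every active set of size $K$. Then*
$$\frac M2\ln\Big(1+\frac{KP}{\sigma^2}\Big)\ge(K-1)\Big\lfloor\log_2\frac N{2K}\Big\rfloor\big(\ln2-h_2(\delta)\big).$$

*Proof.* Let $s=\lfloor\log_2(N/2K)\rfloor$. Take $K-1$ consecutive intervals of $2^{s+1}$ devices, each numbered from zero. In interval $j$ activate device $2z_j+1$, where the $z_j$ are independent uniform $s$-bit integers. Let $y'$ be the resulting noisy signal.

Suppose that we know $y'$, the shared randomness, and some leading bits of $z_j$. Extend these bits by $10\cdots0$ to an $s$-bit integer $z'$. Add to $y'$ the signature of device $2z'$ of interval $j$, and run that device's rule. Its true rank is $j$ if the next bit of $z_j$ is one, and $j+1$ otherwise. So each bit can be predicted from the preceding ones with error probability at most $\delta$.

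By Fano's inequality and the chain rule, $y'$ carries at least $(K-1)s(\ln2-h_2(\delta))$ nats about $(z_j)_j$, given the shared randomness. Given that randomness, the transmitted signatures are independent and have total variance at most $KPM$. The same information is therefore at most $\frac M2\ln(1+KP/\sigma^2)$. ∎

## VII. Numerical Comparison

The table lists the leading terms of the signature length as $K\to\infty$. The entries are values of the asymptotic formulas, not simulation results.

| $N$ | $S$ | Detection [2] | Pool of order $K^2$ | Optimum (Theorem 1) |
|---|---|---|---|---|
| $K^{3/2}$ | $1.01K$ | $K$ | $2K$ | $K/2$ |
| $K^2$ | $1.01K$ | $2K$ | $2K$ | $K$ |
| $K^3$ | $K+\lceil K/\ln K\rceil$ | $4K$ | $2K$ | $K$ |
| $K^3$ | $K^{3/2}$ | $4K$ | $2K$ | $K/2$ |

The third row shows that the factor of two is gained even when the fraction of unused blocks tends to zero.

## VIII. Conclusion

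With a small proportion of spare blocks, one-shot scheduling over an additive channel costs $\frac12\ln(\min\{N,K^2\}/S)$ nats per active device to first order. Shared signatures with count decoding attain this cost, and no other design improves on it.

Two questions remain open. Our count decoder uses exhaustive search, and we do not give a polynomial-time decoder with the same constant. For $S=K$ we determine the optimum only within a factor of two: when $N\ge K^2$ it lies between $(1-o(1))K$ and $(2+o(1))K$. We conjecture that the larger value is correct.

## References

[1] Y. Chang, P. Jung, C. Zhou and S. Stańczak, "Block compressed sensing based distributed device detection for M2M communications," arXiv:1609.05080.

[2] X. Chen, T.-Y. Chen and D. Guo, "Capacity of Gaussian many-access channels," arXiv:1607.01048.

[3] J. Kang and W. Yu, "Minimum feedback for collision-free scheduling in massive random access," arXiv:2007.15497.

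[4] J. Kang and W. Yu, "Scheduling versus contention for massive random access in massive MIMO systems," arXiv:2207.04273.

[5] Y. Polyanskiy, "A perspective on massive random-access," *Proc. ISIT*, 2017.

[6] B. Hajek, "Information of partitions with applications to random access communications," *IEEE Trans. Inf. Theory*, 1982.

[7] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Partition information and its transmission over Boolean multi-access channels," *IEEE Trans. Inf. Theory*, 2015, arXiv:1404.0425.

[8] S. Wu, S. Wei, Y. Wang, R. Vaidyanathan and J. Yuan, "Asymptotic error free partitioning over noisy Boolean multiaccess channels," arXiv:1505.06452.

[9] M. Fredman and J. Komlós, "On the size of separating systems and families of perfect hash functions," *SIAM J. Algebraic Discrete Methods*, 1984.

[10] E. Demaine, F. Meyer auf der Heide, R. Pagh and M. Pătraşcu, "De dictionariis dynamicis pauco spatio utentibus," arXiv:cs/0512081.

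[11] L. Babai, P. Frankl and J. Simon, "Complexity classes in communication complexity theory," *Proc. FOCS*, 1986.

[12] R. Bottesch, D. Gavinsky and H. Klauck, "Correlation in hard distributions in communication complexity," *Proc. RANDOM*, 2015.

[13] B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," *Proc. FOCS*, 2011.

[14] P. Erdős and A. Rényi, "On two problems of information theory," *Publ. Math. Inst. Hungar. Acad. Sci.*, 1963.

[15] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, 1945.

[16] P. B. Miltersen, N. Nisan, S. Safra and A. Wigderson, "On data structures and asymmetric communication complexity," *J. Comput. Syst. Sci.*, 1998.
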